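# Optimal Sample Selection for Model Alignment with Human Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Bayati refine an $s$-dimensional linear model by asking an evaluator to compare predictions on samples from a pool. At distance $u$ from the truth, the evaluator's advantage over guessing is of order $|u|^\kappa$. We ask how many comparisons a given pool requires. For $0<\kappa<1$ the answer is $\Lambda_\kappa\varepsilon^{-2\kappa}$, where $\Lambda_\kappa$ is the value of an A-optimal design problem in which precision $w$ costs $w^\kappa$. A debiased bisection attains this rate. On every pool, we prove a lower bound that matches it up to $\log^2(2s)$ for procedures that assign budgets to samples in advance. For linearly independent or well-conditioned pools, we remove that restriction. Every optimal design uses fewer than $s/(1-\kappa)$ samples, yet using exactly $s$, as the existing procedure does, can cost a factor of order $s^{\kappa/2}$.

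## 1. Introduction

When a predictive model is corrected by human feedback, expert time is usually the scarce input. Cao and Bayati (2024) give a tractable account of this situation. A supervised stage finds $s$ relevant features and roughly estimates their coefficients. An evaluator then looks at one sample and two candidate predictions, and picks the better one. If the midpoint of the candidates is at distance $u$ from the true prediction, the answer beats a coin flip by order $|u|^\kappa$. Their Mechanical Turk study estimates $\kappa\approx0.33$.

The evaluator can only be shown samples that exist. The Active Comparison Selection (ACS) procedure of Cao and Bayati takes $s$ samples whose matrix has smallest singular value at least $\sigma_0$, gives each the same budget, and solves a linear system. For small $\varepsilon$, it reaches error $\varepsilon$ with $\widetilde O(s^{1+\kappa}\sigma_0^{-2\kappa}\varepsilon^{-2\kappa})$ comparisons. They leave the most efficient selection of samples open.

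For labels, classical optimal design settles the matter, because precision (inverse variance) is proportional to the number of labels. Comparisons have increasing returns: $n$ of them on one sample buy precision of order $n^{1/\kappa}$. This favors concentrating the budget, while good conditioning favors spreading it. The tension leads to our question:

> *How many comparisons does a given pool require, and over how many samples should they be spread?*

### 1.1 Our Contributions

**Modeling.** For a pool $z_1,\dots,z_m\in\mathbb R^s$, we identify the governing quantity as

$$
\Lambda_\kappa=\min\Big\{\sum_i w_i^\kappa:\ w\ge0,\ \operatorname{tr}\Big(\sum_i w_iz_iz_i^\top\Big)^{-1}\le1\Big\}.\tag{1}
$$

**Theoretical contributions.** Order $\Lambda_\kappa\varepsilon^{-2\kappa}$ comparisons suffice (Theorem 2). Up to $\log^2(2s)$, they are necessary for any procedure that sets its per-sample budgets in advance, however adaptively it chooses the candidates (Theorem 3). The constants depend neither on the pool nor on the dimension. Theorem 4 treats unrestricted procedures. It is tight for linearly independent pools and nearly tight for well-conditioned ones, but leaves a gap in general.

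**Managerial implications.** An optimal design has fewer than $s/(1-\kappa)$ samples (Theorem 1), or about $1.5s$ at the measured value of $\kappa$. The extra samples matter: on a Gaussian pool, every choice of exactly $s$ samples is polynomially suboptimal (Proposition 2). We also obtain a pool-specific rule for choosing between labels and comparisons.

## 2. Literature Review

*Noisy Bisection.* The scalar cost $\varepsilon^{-2\kappa}$ is known from active threshold learning (Castro and Nowak 2008). Frazier et al. (2019) analyze probabilistic bisection, and Yu et al. (2025) attain the scalar rate up to logarithms without knowing $\kappa$. The closest result for pools is Proposition 3 of Cao and Bayati (2024), quoted above. We know of no earlier pool-dependent lower bound in this model.

*Optimal Design.* At $\kappa=1$, problem (1) is A-optimal design (Pukelsheim 2006). Nikolov et al. (2019) show that exact designs with only $s$ points can be far from its optimum. Precision-dependent measurement costs are studied by Plaskota (1996) and Berthet and Chandrasekaran (2014), and Aarset (2024) uses concave powers to promote binary sensor placements. There the cost is part of the formulation, whereas we derive it from binary answers. Design methods for preference data, such as Zhao and Jun (2026), use a parametric choice model. We assume only a lower bound on accuracy.

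*Debiasing.* Our algorithm uses the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015), which Asi et al. (2021) apply to minimizers of convex functions.

*Channel Comparison.* Our lower bound uses the less-noisy order in its second-moment form (Makur and Polyanskiy 2018). Replacing many weak observations by a few strong ones is the idea of information percolation (Polyanskiy and Wu 2018, Abbe and Boix-Adserà 2020). We construct a multiscale Gaussian replacement and read a design off its realization.

## 3. Model

We study the comparison stage. The pool $z_1,\dots,z_m$ spans $\mathbb R^s$. After centering at the supervised estimate, $\theta^*$ lies in a known box $\Theta=[-r,r]^s$. The true predictions $y_i=z_i^\top\theta^*$ then lie in $[-R,R]$, where $R=\max\{1,r\max_i\|z_i\|_1\}$.

A query $(i,t)$ presents the predictions $t\pm\Delta/2$ on sample $i$. The answer $Y\in\{-1,1\}$ equals $1$ if the larger prediction is chosen. Given the past, it has mean $b_i(t)$, where the function $b_i$ is unknown.

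**Assumption 1.** For known $\kappa\in(0,1)$ and $c\in(0,1/4]$, all $i$, and all $t\in[-R,R]$,

$$
b_i(t)\operatorname{sgn}(y_i-t)\ge c\min\{|y_i-t|,1\}^\kappa .
$$

In the random utility model of Cao and Bayati, this follows from their Assumptions 1 and 3. We treat the endpoint $\kappa=1$ separately in Proposition 1.

**Definition 1.** A possibly randomized procedure has *budget* $N$ if it never makes more than $N$ queries. It is a *quota procedure* if, before the first answer, it draws integers $n_i$ with $\sum_in_i\le N$ and then queries each sample $i$ at most $n_i$ times.

Thresholds, the order of queries, and early stopping may all depend on the answers. ACS is a quota procedure.

**Definition 2.** A procedure solves the *$(\varepsilon,\delta)$-alignment problem* if $\mathbb P(\|\hat\theta-\theta^*\|\le\varepsilon)\ge1-\delta$ for every $\theta^*\in\Theta$ and every evaluator satisfying Assumption 1. At $\delta=1/4$, let $N^*(\varepsilon)$ be the least sufficient budget among quota procedures, and $N^{\rm ad}(\varepsilon)$ the least among all procedures.

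Other confidence levels follow by standard amplification. Run the procedure $O(\log(1/\delta))$ times and return an output that is within $2\varepsilon$ of more than half of the outputs. This solves the $(3\varepsilon,\delta)$ problem.

Norms are Euclidean unless marked, and $C$ denotes constants depending only on $\kappa$. A *design* is a vector $w\ge0$. Its *cost* is $\sum_iw_i^\kappa$ and its information matrix is $M(w)=\sum_iw_iz_iz_i^\top$. It is *feasible* if $\operatorname{tr}M(w)^{-1}\le1$, where the trace is infinite for a singular matrix.

## 4. Human Comparison on a Single Sample

We first estimate one prediction $y\in[-R,R]$. For $0<h\le1$, put

$$
B(h)=c^{-2}\big(h^{-2\kappa}+\log^2(2R)\big).
$$

**Lemma 1 (Bisection).** A deterministic number of comparisons, at most $CB(h)$, yields an estimate $X(h)$ with $\mathbb E(X(h)-y)^2\le h^2$.

The evaluator may be sharper on one side of $y$ than on the other, so $X(h)$ may be biased. Biases can add coherently when samples are combined. To remove them, draw $J\ge1$ with $\mathbb P(J=j)=p_j\propto2^{-(1+\kappa)j}$, make three independent runs, and set

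$$
\hat y(h)=X(h)+\frac{X'(2^{-J}h)-X''(2^{1-J}h)}{p_J}.\tag{2}
$$

**Lemma 2 (Unbiased bisection).** We have $\mathbb E\hat y(h)=y$ and $\operatorname{Var}\hat y(h)\le C_0h^2$, where $C_0$ depends only on $\kappa$. The number of comparisons is a function of $J$, with mean at most $CB(h)$.

An unbiased estimate of high precision $w$ thus costs order $w^\kappa$ comparisons.

## 5. Model Alignment over a Sample Pool

### 5.1 The Design Problem

**Theorem 1 (Structure of optimal designs).** The minimum in (1) is attained. If $w$ is optimal and $w_i>0$, then

$$
w_i\,z_i^\top M(w)^{-1}z_i>1-\kappa .
$$

Consequently, $w$ has fewer than $s/(1-\kappa)$ nonzero entries.

The left side is the leverage of sample $i$. A sample is worth showing to the evaluator only if it supplies more than a $1-\kappa$ share of the final precision of its own prediction.

**Example 1 (A basis).** Let $m=s$, let $Z$ have rows $z_i^\top$, and put $v_i=Z^{-1}e_i$. Then $\operatorname{tr}M(w)^{-1}=\sum_i\|v_i\|^2/w_i$, and Hölder's inequality with its equality case gives

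$$
\Lambda_\kappa=\Big(\sum_i\|v_i\|^{2\kappa/(1+\kappa)}\Big)^{1+\kappa}\le s^{1+\kappa}\sigma_{\min}(Z)^{-2\kappa}.\tag{3}
$$

The right side is the coefficient in the ACS guarantee. As one $v_i$ comes to dominate the others, the ratio of the two sides tends to $s^{1+\kappa}$. ♣

### 5.2 Sample Complexity

**Algorithm 1 (Weighted Comparison Selection).** The inputs are $\varepsilon$ and a feasible design $w$.

1. For each $i$ with $w_i>0$, set $h_i=\min\{1,\varepsilon/\sqrt{8C_0w_i}\}$ and draw the level $J_i$ in (2). This fixes the quotas.
2. If the total quota exceeds eight times its expectation, make no queries and return $0$.
3. Otherwise compute the estimates $\hat y_i(h_i)$ and return $\hat\theta=M(w)^{-1}\sum_iw_iz_i\hat y_i(h_i)$.

**Theorem 2 (Upper bound).** Algorithm 1 solves the $(\varepsilon,1/4)$-alignment problem. With an optimal design, it shows that

$$
N^{\rm ad}(\varepsilon)\le N^*(\varepsilon)\le\frac{C}{c^2}\Big(\frac{\Lambda_\kappa}{\varepsilon^{2\kappa}}+s\log^2(2R)\Big).
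$$

Algorithm 1 treats the samples separately, and one might hope to do better. Answers on some samples locate the predictions on others. A procedure could therefore ask one well-placed question on each of very many samples, without ever running a bisection. Our main result shows that this gains at most a polylogarithmic factor.

**Theorem 3 (Lower bound for every pool).** If $17\varepsilon\sqrt{\log(18s)}\le r$, then

$$
N^*(\varepsilon)\ge\frac{1}{Cc^2\log^2(2s)}\cdot\frac{\Lambda_\kappa}{\varepsilon^{2\kappa}} .
$$

The bound holds for a single evaluator whose response function is known to the procedure.

Problem (1) is not convex, so duality does not supply a hard prior. Instead, we turn any successful procedure into a cheap design. Let $\psi(v)=\mathbb E\operatorname{sgn}(v+\xi)$ with $\xi\sim N(0,1)$. The hard evaluator has $b_i(t)=b(y_i-t)$, where

$$
b(u)=2c\int_0^1\psi\big(ux^{-1/\kappa}\big)\,dx.\tag{4}
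$$

Fix an integrable $q:(0,1)\to(0,\infty)$ with $\int_0^1dx/q(x)\le1/(8c^2)$. A *cloud* on sample $i$ is a Poisson process of intensity $q$, together with an observation $O_x=y_i+x^{1/\kappa}\xi_x$ at each of its points $x$. The $\xi_x$ are independent standard normals.

**Lemma 3 (Clouds dominate comparisons).** Let $T$ be the transcript of a deterministic procedure with quotas $(n_i)$ against evaluator (4). Let $\mathcal C$ consist of $n_i$ independent clouds on each sample $i$. For every prior on $\theta$ and every bounded measurable $g$,

$$
\mathbb E\big(\mathbb E[g(\theta)\mid T]\big)^2\le\mathbb E\big(\mathbb E[g(\theta)\mid\mathcal C]\big)^2 .
$$

A cloud does not depend on the threshold, which is why adaptive thresholds are covered. For a suitable $q$, the clouds that replace $N$ comparisons are usually equivalent to a design of cost $O(c^2N\log^2(2s))$.

### 5.3 Procedures Without Quotas

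Define the condition number $\chi=\Lambda_1\max_i\|z_i\|^2/s^2$. It is at least $1$, because $\operatorname{tr}M\cdot\operatorname{tr}M^{-1}\ge s^2$.

**Theorem 4 (Unrestricted procedures).** For every pool and all sufficiently small $\varepsilon$,

$$
N^{\rm ad}(\varepsilon)\ge\frac{1}{Cc^2G}\cdot\frac{\Lambda_\kappa}{\varepsilon^{2\kappa}},
$$

where $G=1$ if $m=s$, and in general $G=\log^\kappa(2m)\min\{\chi^\kappa,\ s^{1-\kappa}\log^{2\kappa}(2s)\}$.

At the endpoint $\kappa=1$, the classical criterion returns and quotas play no role in the lower bound.

**Proposition 1.** Suppose Assumption 1 holds with $\kappa=1$, and let $\varepsilon$ be as in Theorem 3. Then

$$
\frac{\Lambda_1}{Cc^2\varepsilon^2}\le N^{\rm ad}(\varepsilon)\le N^*(\varepsilon)\le\frac C{c^2}\Big(\frac{\Lambda_1\log^2(2s)}{\varepsilon^2}+s^2\log^2(2R)\Big).
$$

## 6. Practical Implementations

### 6.1 How Many Samples to Select

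By Theorem 1, an optimal design is a basis whenever $\kappa\le1/(s+1)$. For fixed $\kappa$ and large $s$, a basis can be far from optimal.

**Proposition 2.** Let the pool consist of $2s$ independent $N(0,I_s)$ vectors. With probability tending to one as $s\to\infty$, the pool has $\Lambda_\kappa\le24s$, while every subset of $s$ samples has $\Lambda_\kappa\ge s^{1+\kappa/2}/C$.

On this pool, Algorithm 1 needs $O(c^{-2}s\,\varepsilon^{-2\kappa})$ comparisons for small $\varepsilon$. By Theorem 4, any procedure confined to $s$ preselected samples needs $\Omega(c^{-2}s^{1+\kappa/2}\varepsilon^{-2\kappa})$. No choice of basis, budget split, or search routine removes this loss from ACS.

### 6.2 Labels or Comparisons

**Proposition 3.** For every pool, $\Lambda_1^\kappa\le\Lambda_\kappa\le2s^{1-\kappa}\Lambda_1^\kappa$.

By (3), a basis with one dominant $v_i$ approaches the left bound. An orthonormal basis attains the right bound up to the factor $2$.

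With label noise of variance $\sigma^2$, least squares on the same pool needs $\sigma^2\Lambda_1/\varepsilon^2$ optimally allocated labels for root mean squared error $\varepsilon$, up to rounding. Ignoring constants, logarithms, and the additive term in Theorem 2, quota procedures are therefore cheaper exactly when

$$
\sigma^2\Lambda_1/\Lambda_\kappa\gtrsim\varepsilon^{2-2\kappa}.
$$

The left side is a pool-specific version of the label-noise-to-comparison-accuracy ratio $\sigma^2/s^\kappa$ of Cao and Bayati. If the features lie in $[-1,1]$, then $\chi\ge1$ gives $\Lambda_1\ge s$, and Proposition 3 gives $\Lambda_1/\Lambda_\kappa\ge1/2$. When both kinds of feedback use the same pool, the penalty $s^\kappa$ disappears.

## 7. Discussions and Concluding Remarks

The exponent that describes human accuracy also determines the design criterion and bounds the number of samples worth using. Three questions remain.

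First, we have not shown that Theorem 3 holds without quotas on every pool. The induction in Lemma 3 needs the remaining clouds to be independent of the answers. In general query problems, adaptivity can make weak observations more valuable than such a replacement suggests (Ben-David and Blais 2020).

Second, we do not know whether the factor $\log^2(2s)$ is needed.

Third, we give no efficient method for solving the nonconvex problem (1). Algorithm 1 accepts any feasible design, with that design's cost and support size in place of $\Lambda_\kappa$ and $s$.

## Appendix A. Proofs

### A.1 Proofs in Section 4

**Proof of Lemma 1.** Let $\ell_k=2R(3/4)^k$, and let $K$ be the first index with $\ell_K\le h$. Start from $[-R,R]$. In round $k=0,\dots,K-1$, query the midpoint of the current interval

$$
\nu_k=\big\lceil4(K-k)\,c^{-2}\min\{\ell_k/4,1\}^{-2\kappa}\big\rceil
$$

times. Discard the left quarter if the answers have a positive sum, and the right quarter otherwise. Return the final midpoint.

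The target can be discarded in round $k$ only if it is at least $\ell_k/4$ from the midpoint. By Hoeffding's inequality, it is discarded with probability at most $e^{-2j}$, where $j=K-k$. The final error is then at most $\ell_k\le h(4/3)^j$. Hence

$$
\mathbb E(X(h)-y)^2\le\frac{h^2}4+h^2\sum_{j\ge1}\Big(\frac{16}{9e^2}\Big)^j\le h^2 .
$$

Since $\ell_k>h(4/3)^{j-1}$, we have $\sum_k\nu_k\le Cc^{-2}(K^2+h^{-2\kappa})$. Finally, $K^2\le C(\log^2(2R)+h^{-2\kappa})$. □

**Proof of Lemma 2.** At level $j$, the difference in (2) has $L^2$ norm at most $3h2^{-j}$. The expectation of (2) is therefore an absolutely convergent telescoping sum, equal to $\lim_j\mathbb EX(2^{-j}h)=y$. The variance is at most $h^2+9h^2\sum_j4^{-j}/p_j$. The expected number of comparisons is at most $CB(h)(1+\sum_jp_j4^{\kappa j})$. Both series are constant multiples of $\sum_j2^{-(1-\kappa)j}$. □

### A.2 Proofs in Section 5

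**Proof of Theorem 1.** The feasible set is closed and nonempty, and the cost is coercive, so the minimum is attained. By rescaling, every nonzero design satisfies

$$
\Big(\sum_iw_i^\kappa\Big)\big(\operatorname{tr}M(w)^{-1}\big)^\kappa\ge\Lambda_\kappa .\tag{5}
$$

Let $w$ be optimal and $M=M(w)$, so that $\operatorname{tr}M^{-1}=1$. For $w_i>0$, put $\ell_i=w_iz_i^\top M^{-1}z_i\le1$ and $a_i=w_i\|M^{-1}z_i\|^2>0$. The left side of (5) is stationary in $w_i$, which gives

$$
w_i^\kappa=\Lambda_\kappa a_i.\tag{6}
$$

If $\ell_i=1$, the claim holds. Otherwise delete sample $i$. The cost becomes $\Lambda_\kappa(1-a_i)$, and by the Sherman–Morrison formula the trace becomes $1+a_i/(1-\ell_i)$. Thus (5) gives

$$
1\le(1-a_i)\Big(1+\frac{a_i}{1-\ell_i}\Big)^\kappa<\exp\Big(-a_i+\frac{\kappa a_i}{1-\ell_i}\Big),
$$

so $\ell_i>1-\kappa$. The support bound follows from $\sum_i\ell_i=s$. □

**Proof of Theorem 2.** Suppose first that Step 2 of the algorithm is omitted. The $\hat y_i$ are independent and unbiased, with variances at most $\varepsilon^2/(8w_i)$. Therefore

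$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{\varepsilon^2}8\sum_iw_i\|M^{-1}z_i\|^2=\frac{\varepsilon^2}8\operatorname{tr}M^{-1}\le\frac{\varepsilon^2}8 .
$$

By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/8$, and Step 2 intervenes with probability at most $1/8$. The budget is at most

$$
C\sum_{w_i>0}B(h_i)\le Cc^{-2}\sum_{w_i>0}\big(w_i^\kappa\varepsilon^{-2\kappa}+\log^2(2R)\big).
$$

Theorem 1 bounds the number of terms. □

**The hard evaluator.** The function $b$ in (4) is odd, and $|b|\le1/2$. For $u>0$, the integrand exceeds $1/2$ whenever $x\le\min\{u,1\}^\kappa$, so Assumption 1 holds. Since $\psi$ is 1-Lipschitz and $|\psi|\le1$,

$$
|b(u)-b(u')|\le4c\int_0^\infty\min\{1,|u-u'|x^{-1/\kappa}\}\,dx=\frac{4c}{1-\kappa}|u-u'|^\kappa.\tag{7}
$$

This evaluator also arises from Gumbel utility noise of scale $\gamma$. Give a prediction $t$ the utility $-d(|t-y_i|)$, where $d(x)=x$ on $[0,\Delta/2]$ and, recursively for $u>0$,

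$$
d(u+\Delta/2)=d(|u-\Delta/2|)+2\gamma\operatorname{artanh}b(u).
$$

**Proof of Lemma 3.** First compare one query $(i,t)$ with one cloud $\mathcal C_1$ on sample $i$. Define

$$
U=2c\sum_x\frac{\operatorname{sgn}(O_x-t)}{q(x)} .
$$

Campbell's formulas give $\mathbb E[U\mid\theta]=b(y_i-t)=\mathbb E[Y\mid\theta]$ and $\operatorname{Var}(U\mid\theta)=4c^2\int_0^1 dx/q(x)\le1/2$. As $|b|\le1/2$, every prior satisfies $\operatorname{Var}U\le3/4\le\operatorname{Var}Y$. Because $Y$ is binary,

$$
\operatorname{Var}\mathbb E[g\mid Y]=\frac{\operatorname{Cov}(g,Y)^2}{\operatorname{Var}Y}
=\frac{\operatorname{Cov}(\mathbb E[g\mid\mathcal C_1],U)^2}{\operatorname{Var}Y}
\le\operatorname{Var}\mathbb E[g\mid\mathcal C_1].\tag{8}
$$

Now induct on $\sum_in_i$, for all priors at once. If the procedure makes no query, the claim is Jensen's inequality. Otherwise let $(i,t)$ be its first query, with answer $Y$, and write $\mathcal C=(\mathcal C_1,\mathcal C')$ with $\mathcal C_1$ a cloud on sample $i$. Then

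$$
\mathbb E(\mathbb E[g\mid T])^2\le\mathbb E(\mathbb E[g\mid Y,\mathcal C'])^2\le\mathbb E(\mathbb E[g\mid\mathcal C_1,\mathcal C'])^2 .
$$

The first inequality is the induction hypothesis under the posterior given $Y$. The second is (8) under the posterior given $\mathcal C'$. Both use that $Y$, $\mathcal C_1$, and $\mathcal C'$ are independent given $\theta$. □

**Proof of Theorem 3.** Put $\tau=12\varepsilon$, $L=\log(2s)$, and $n=\Lambda_\kappa\tau^{-2\kappa}/(C_1L^2)$, with $C_1$ chosen below. Suppose a quota procedure with budget at most $n/c^2$ solves the problem.

Take the prior $\theta\sim N(0,\tau^2I)$. It leaves $\Theta$ with probability at most $2se^{-r^2/(2\tau^2)}\le1/9$, so the procedure succeeds with probability at least $2/3$. Fix a value of its internal randomness for which this remains true. The quotas are now deterministic.

*Step 1: The intensity.* Let $\alpha=1/\kappa-1$, $x_0=1/(24\sqrt n)$, and $x_1=2sx_0$. On $(0,1)$, set

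$$
q(x)=24c^2\cdot\begin{cases}x_0,&x\le x_0,\\ Lx,&x_0<x\le x_1,\\ \alpha^{-1}x(x/x_1)^\alpha,&x>x_1.\end{cases}
$$

Each range contributes at most $1/(24c^2)$ to $\int dx/q$, so Lemma 3 applies.

*Step 2: The clouds form a cheap design.* A point $x$ on sample $i$ has precision $x^{-2/\kappa}$ and hence cost $x^{-2}$. Let $M$ be the sum of $x^{-2/\kappa}z_iz_i^\top$ over all points of all clouds.

- The expected number of points with $x\le x_0$ is at most $24nx_0^2=1/24$.
- The points in $(x_0,x_1]$ have expected total cost at most $24nL\int_{x_0}^{x_1}dx/x=24nL^2$.
- The points with $x>x_1$ have a total precision $W$ with $\mathbb EW\le24n\alpha^{-2}x_1^{-2\alpha}=Cn(n/s^2)^\alpha$.

The last group contributes $W$ times a point in the convex hull of the matrices $z_iz_i^\top$. By Carathéodory's theorem, the same matrix arises from a design of total precision $W$ on at most $s(s+1)/2+1\le2s^2$ samples. That design costs at most $(2s^2)^{1-\kappa}W^\kappa$. By Jensen's inequality and $\alpha\kappa=1-\kappa$, its expected cost is at most $Cn$.

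Cost is subadditive when designs are added. By Markov's inequality, with probability at least $11/12$ we therefore have $M=M(w)$ for a design of cost at most $C_1nL^2$. This defines $C_1$, which depends only on $\kappa$. On this event, (5) gives $\operatorname{tr}M^{-1}\ge\tau^2$.

*Step 3: Two posterior draws.* For data $D$, let $\theta$ and $\theta'$ be independent draws from the posterior given $D$. Define

$$
Q(D)=\mathbb E\,e^{-\|\theta-\theta'\|^2/(8\varepsilon^2)}
=\mathbb E_\omega\,\mathbb E\big|\mathbb E[e^{\mathrm i\omega^\top\theta}\mid D]\big|^2,
\qquad\omega\sim N\big(0,I/(4\varepsilon^2)\big).
$$

Lemma 3, applied to sines and cosines, gives $Q(T)\le Q(\mathcal C)$.

Both draws given $T$ are within $\varepsilon$ of $\hat\theta$ with probability at least $(2/3)^2$, by Jensen's inequality. Hence $Q(T)\ge\frac49e^{-1/2}>\frac14$.

Given $\mathcal C$, the posterior is Gaussian with covariance $\Sigma=(\tau^{-2}I+M)^{-1}$. On the event of Step 2,

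$$
\operatorname{tr}\Sigma\ge\tfrac12\min\{\tau^2,\operatorname{tr}M^{-1}\}=72\varepsilon^2 .
$$

There the conditional mean of the kernel is $\det(I+\Sigma/(2\varepsilon^2))^{-1/2}\le37^{-1/2}<\frac16$. Thus $Q(\mathcal C)<\frac1{12}+\frac16=\frac14$, a contradiction. □

**Proof of Theorem 4.** We use evaluator (4) and include the procedure's internal randomness in its transcript $T$.

*The case $m=s$.* Amplify the procedure to precision $3\varepsilon$ and failure probability $1/200$. This multiplies the budget by an absolute constant. Call the new budget $N$.

Let $w$ be optimal. With $v_i$ as in Example 1, the numbers in (6) are $a_i=\|v_i\|^2/w_i$, and they sum to $1$. Take $\theta=\sum_i\zeta_ih_iv_i$, with independent uniform signs $\zeta_i$ and $h_i=14\varepsilon/\sqrt{w_i}$. For small $\varepsilon$, this prior is supported in $\Theta$.

Since $y_i=\zeta_ih_i$, the signs remain independent under the posterior. Let $\mu_i$ be their posterior means. A query on sample $i$ changes only $\mu_i$. By (7), it raises the expectation of $\mu_i^2$ by

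$$
\operatorname{Cov}(\zeta_i,Y)^2/\operatorname{Var}Y\le Cc^2h_i^{2\kappa},
$$

where the moments are conditional on the past. By (6), $a_ih_i^{2\kappa}=(14\varepsilon)^{2\kappa}/\Lambda_\kappa$ for every $i$. At termination, therefore,

$$
\mathbb E\sum_ia_i\mu_i^2\le CNc^2\varepsilon^{2\kappa}/\Lambda_\kappa .
$$

Suppose the right side is at most $1/2$. Take two posterior draws $\theta,\theta'$, and let $S$ be the set on which their signs differ. Then $A=\sum_{i\in S}a_i\in[0,1]$ has mean $\frac12\mathbb E\sum_ia_i(1-\mu_i^2)\ge\frac14$, so $\mathbb P(A\ge1/8)\ge1/8$.

Given $T$ and $S$, the difference $\theta-\theta'$ is a Rademacher sum with second moment $784\varepsilon^2A$. Its fourth moment is at most three times the square of this. By the Paley–Zygmund inequality, $\|\theta-\theta'\|^2\ge392\varepsilon^2A$ with conditional probability at least $1/12$. Hence $\mathbb P(\|\theta-\theta'\|\ge7\varepsilon)\ge1/96$. The amplified guarantee bounds this probability by $1/100$, a contradiction.

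*General pools.* Let $P$ be an orthogonal projection of rank $k$, and let $\beta=\max_i\|Pz_i\|$. Take $\theta\sim N(0,e^5\varepsilon^2P/k)$. For small $\varepsilon$, the procedure succeeds with probability at least $2/3$. By Anderson's inequality and the Chernoff bound for chi-square variables, each ball of radius $\varepsilon$ has prior mass at most $e^{-2k}$. Fano's inequality gives $I(\theta;T)\ge4k/3-\log2\ge k/2$.

Let $\mathbb P_\theta$ be the law of $T$ given $\theta$. The chain rule, (7), and $|b|\le1/2$ give

$$
I(\theta;T)\le\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le CNc^2\,\mathbb E\max_i|y_i|^{2\kappa}\le CNc^2\big(\varepsilon^2\beta^2\log(2m)/k\big)^\kappa .
$$

Thus $N\ge k^{1+\kappa}\beta^{-2\kappa}\big/\big(Cc^2\varepsilon^{2\kappa}\log^\kappa(2m)\big)$. We make two choices of $P$ and use Proposition 3 for both.

For $P=I$, we have $k^{1+\kappa}\beta^{-2\kappa}=s^{1-\kappa}\Lambda_1^\kappa\chi^{-\kappa}\ge\Lambda_\kappa/(2\chi^\kappa)$.

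Alternatively, let $M$ be an optimal information matrix for $\Lambda_1$. First-order optimality in (5) with exponent $1$ gives $\|M^{-1}z_i\|^2\le1/\Lambda_1$ for all $i$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_s$ of $M^{-1}$ sum to $1$, so $\lambda_k\ge1/(kH)$ for some $k$, where $H=\sum_{j\le s}1/j$. Projecting on the top $k$ eigenvectors gives $\beta^2\le k^2H^2/\Lambda_1$. Therefore

$$
k^{1+\kappa}\beta^{-2\kappa}\ge\Lambda_1^\kappa H^{-2\kappa}\ge\Lambda_\kappa/(2s^{1-\kappa}H^{2\kappa}).\qquad\square
$$

**Proof of Proposition 1.** For the lower bound, use $b(u)=\psi(2cu)$, which satisfies Assumption 1 with $\kappa=1$. Its answer is $\operatorname{sgn}(O-t)$ for an observation $O\sim N(y_i,1/(4c^2))$. Reveal these observations. For any procedure, the posterior is then Gaussian, with an information matrix $M(w)$ satisfying $\sum_iw_i\le4c^2N$. If $4c^2N\le\Lambda_1/\tau^2$, then $\operatorname{tr}M(w)^{-1}\ge\tau^2$. The two bounds on $Q$ in Step 3 of the proof of Theorem 3, applied to the revealed data, contradict each other.

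For the upper bound, Carathéodory's theorem gives an optimal design on at most $2s^2$ samples. In (2), take $p_j\propto4^{-j}$ for $1\le j\le L=\lceil\log_2(2s)\rceil$. The computation in Lemma 2 gives bias at most $h/(2s)$, variance at most $CLh^2$, and expected cost at most $Cc^{-2}(Lh^{-2}+\log^2(2R))$.

Set $h_i^2=\min\{1,\varepsilon^2/(C'Lw_i)\}$. By Cauchy–Schwarz, the squared bias of $\hat\theta$ is at most $\operatorname{tr}M^{-1}\sum_iw_ih_i^2/(4s^2)\le\varepsilon^2/C'$. For a large constant $C'$, the mean squared error is at most $\varepsilon^2/8$, and we conclude as in Theorem 2. □

### A.3 Proofs in Section 6

**Proof of Proposition 2.** We use two facts about matrices with independent standard normal entries.

- An $m\times s$ matrix has $\sigma_{\min}\ge\sqrt m-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001).
- There are absolute constants $A,A',a>0$ such that, for $1\le l\le n/2$, the $l$th smallest singular value of an $n\times n$ matrix is at most $Al/\sqrt n$ with probability at least $1-A'e^{-al^2}$ (Szarek 1991).

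By the first fact, the pool matrix has $\sigma_{\min}\ge0.3\sqrt s$ with probability tending to one. Then $w_i\equiv12$ is feasible, and $\Lambda_\kappa\le24s$.

Next fix index sets $I\subset B$ with $|B|=s$ and $|I|=n=\lceil s/2\rceil$. Let $v_i$ be as in Example 1 for the basis $B$. By the Schur complement formula, $\sum_{i\in I}\|v_i\|^2=\|\Gamma^{-1}\|_F^2$. Here the rows of $\Gamma$ are the vectors $z_i$, $i\in I$, projected on the orthogonal complement of $\{z_j:j\in B\setminus I\}$. In an orthonormal basis of that complement, $\Gamma$ is an $n\times n$ standard Gaussian matrix.

Apply the second fact with $l=\lceil\sqrt{3s/a}\rceil$, which is at most $n/2$ for large $s$. Outside an event of probability $A'e^{-3s}$,

$$
\|\Gamma^{-1}\|_F^2\ge n/(A^2l)\ge a'\sqrt s
$$

for an absolute constant $a'>0$. There are at most $9^s$ pairs $(I,B)$, so with probability tending to one this holds for all of them.

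For each $B$, let $I$ index the $n$ shortest $v_i$. The longest of these has $\|v_i\|^2\ge a'/\sqrt s$, so at least $s/2$ indices in $B$ satisfy this bound. By (3), the value of $B$ is at least $(s/2)^{1+\kappa}(a'/\sqrt s)^\kappa$. □

**Proof of Proposition 3.** For $0<t\le1$, let $F(t)=\Lambda_t^{1/t}$. This is the minimum of $\|w\|_t$ over feasible designs. The left inequality follows from $\|w\|_1\le\|w\|_\kappa$.

For $t<t'$, Theorem 1 and Hölder's inequality, applied to an optimal design at $t'$, give

$$
F(t)\le\min\{m,\,s/(1-t')\}^{1/t-1/t'}F(t').
$$

Chaining this over finer and finer partitions of $[\kappa,1]$ yields

$$
\log\frac{F(\kappa)}{F(1)}\le\int_\kappa^1\log\Big(\frac s{1-t}\Big)\frac{dt}{t^2}
=\Big(\frac1\kappa-1\Big)\log\frac s{1-\kappa}+\log\frac1\kappa .
$$

Multiply by $\kappa$ and use $\kappa^{-\kappa}(1-\kappa)^{-(1-\kappa)}\le2$. □
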